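# The Exact Tail Condition for Optimal One Pass Regression with Averaged Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

For regression with bounded features, Xu (2011) showed that one pass of averaged stochastic gradient descent (ASGD) with learning rate $\gamma_0(1+a\gamma_0t)^{-c}$ is asymptotically as accurate as batch least squares, and recommended $c=2/3$. The batch method needs two moments of the features, while existing analyses of ASGD need four. We determine how far the assumption can be weakened. For each data distribution with nondegenerate noise, this schedule matches the batch method if and only if $P(\|x\|>u)=o(u^{-4/(1+c)})$. The critical exponent for the recommended schedule is therefore $12/5$. We also find the rate for heavier tails. Shortening the step on large samples, as implicit SGD does, raises the critical exponent to $2/c$ when the model may be misspecified. More generally, no learning rate that depends only on time and the current feature vector works for all problems. A learning rate that remembers the largest sample and reacts to it slowly does. It attains the optimal asymptotic expected loss with no extra moment assumption, and its limit on the speed of reaction is sharp.

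## 1. Introduction

In linear regression we predict an outcome $y$ from a vector $x\in\mathbb R^d$ by $\theta^Tx$. Given $n$ independent samples from one distribution, the batch method returns
$$\theta_n^*=\arg\min_\theta\frac1n\sum_{t=1}^n\frac12(\theta^Tx_t-y_t)^2 .$$
Let $\theta^*$ minimize the expected loss, and put
$$\varepsilon=y-x^T\theta^*,\qquad \xi=\varepsilon x,\qquad A=E(xx^T),\qquad S=E(\xi\xi^T).$$
Then $E\xi=0$. We allow a misspecified model, so $E(\varepsilon|x)$ need not vanish. Call a problem *regular* if $Ey^2$, $A$ and $S$ are finite and $A$ is positive definite. For every regular problem, the law of large numbers and the central limit theorem give
$$n(\theta_n^*-\theta^*)=A^{-1}\sum_{t=1}^n\xi_t+o_P(\sqrt n).\tag{1}$$
We call an estimator $\hat\theta_n$ *efficient* if $\sqrt n(\hat\theta_n-\theta_n^*)\to0$ in probability.

ASGD (Ruppert, 1988; Polyak and Juditsky, 1992) aims at efficiency with $O(d)$ work per sample. From a fixed $\theta_0$ it computes
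$$\theta_t=\theta_{t-1}-\eta_t(\theta_{t-1}^Tx_t-y_t)x_t,\qquad \bar\theta_n=\frac1n\sum_{t=1}^n\theta_t .\tag{2}$$
Xu (2011) analyzed the learning rate $\eta_t=\gamma_t$, where
$$\gamma_t=\gamma_0(1+a\gamma_0t)^{-c},\tag{3}$$
and bounded $nE\|\bar\theta_n-\theta^*\|_A^2$ by $\mathrm{tr}(A^{-1}S)$ plus vanishing terms. The proposed setting is $\gamma_0=1/M$, $a=\lambda_0$ and $c=2/3$. Here $\lambda_0$ is the smallest eigenvalue of $A$, and $M$ bounds $\|x\|^2$. In Xu's experiments, $M$ is the largest value among 1000 samples. No such bound is needed in (1), so it is natural to ask what becomes of the guarantee when larger samples keep arriving.

The efficiency results known to us assume that the stochastic gradient has finite variance throughout a neighborhood of $\theta^*$ (Polyak and Juditsky, 1992; Bach and Moulines, 2011; Jain et al., 2018; Gadat and Panloup, 2023; Sheshukova et al., 2024). For regression this means $E\|x\|^4<\infty$. The same holds for the analyses of implicit and proximal updates by Toulis and Airoldi (2017) and Asi and Duchi (2019).

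Heavy tails have been studied from another direction. Krasulina (1969) and Wang et al. (2021) gave convergence rates for gradient noise of infinite variance. Wang et al. (2021) and Blanchet et al. (2026) obtained stable limit laws for the average, and Suvorikova et al. (2026) compared clipped and unclipped averaging. Kouritzin and Sadeghi (2015) gave almost sure rates for linear recursions with heavy-tailed coefficients. Our setting lies between these two lines of work. The gradient has finite variance at $\theta^*$, so the batch method has its usual Gaussian limit, but the variance may be infinite at every other point.

We obtain four results.

| Learning rate | When ASGD is efficient | Result |
|---|---|---|
| Schedule (3) | exactly when $P(\lVert x\rVert>u)=o(u^{-4/(1+c)})$, if $S$ is positive definite | Theorem 1 |
| Schedule (3), damped on large samples | for all label distributions exactly when $P(\lVert x\rVert>u)=O(u^{-2/c})$ | Theorem 4 |
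| Any function of $n$, $t$ and $x_t$ | never on all regular problems | Theorem 5 |
| Slow reaction to the running maximum | on all regular problems, also in mean square | Theorem 6 |

Our upper bounds use the summation by parts of Polyak and Juditsky (1992) and moment recursions of the kind used by Krasulina (1969) and Wang et al. (2021). The lower bounds use the classical tools of contiguity and Baire category.

We write $\|v\|_A^2=v^TAv$, $\Delta_t=\theta_t-\theta^*$, $\bar\Delta_n=\bar\theta_n-\theta^*$, $Z=\|x\|^2$ and $g_t=1/\gamma_t$. Throughout, $\gamma_0>0$, $a>0$ and $0<c<1$. We call ASGD *efficient in mean square* if
$$E\Big\|n\bar\Delta_n-A^{-1}\sum_{t=1}^n\xi_t\Big\|^2=o(n).$$
This implies both efficiency and $nE\|\bar\Delta_n\|_A^2\to\mathrm{tr}(A^{-1}S)$.

Section 2 treats schedule (3), and Section 3 its damped versions. Section 4 gives the general lower bound. Section 5 presents the learning rate that always works, Section 6 describes its implementation, and Section 7 concludes. The theorems are proved in the Appendix.

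## 2. Polynomial Learning Rate

In this section $\eta_t=\gamma_t$. A rough calculation suggests what to expect. The iterate stays about $\sqrt{\gamma_n}$ away from $\theta^*$, which is much farther than its average. A sample of squared norm $Z$ multiplies this error and moves $n\bar\theta_n$ by about $Z\sqrt{\gamma_n}$. If $\|x\|$ has tail exponent $p$, the largest $Z$ among $n$ samples is about $n^{2/p}$. Its effect is negligible compared with $\sqrt n$ when $p>4/(1+c)$. The following theorem makes this exact, with no regularity assumption on the shape of the tail.

**Theorem 1** *Consider a regular problem with $S$ positive definite, and let $2<p\le4/(1+c)$. Then*
$$\|\bar\theta_n-\theta_n^*\|^2=O_P(n^{4/p-2-c})\quad\Longleftrightarrow\quad P(\|x\|>u)=O(u^{-p}).$$
*The equivalence also holds with $o_P$ and $o$ in place of $O_P$ and $O$. The implications from right to left hold for singular $S$ as well.*

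**Corollary 2** *Consider a regular problem with $S$ positive definite. ASGD is efficient if and only if $u^{4/(1+c)}P(\|x\|>u)\to0$. Its excess loss is $O_P(1/n)$ if and only if this quantity is bounded.*

**Proof** Take $p=4/(1+c)$ in Theorem 1 and use (1). ∎

For $c=2/3$, the condition $E\|x\|^{12/5}<\infty$ is thus sufficient, and no lower moment is. For example, let the features have a Student distribution with $p<12/5$ degrees of freedom, where $p>2$, and let the noise be independent and Gaussian. The excess loss of ASGD is then $O_P(n^{4/p-8/3})$ and not of smaller order, while the batch method attains $O_P(1/n)$. The condition involves neither $\gamma_0$ nor $a$, so a more cautious estimate of $M$ does not help.

The expected loss is more fragile, which is why Theorem 1 is stated in probability.

**Corollary 3** *If $S$ is positive definite and $E\|x\|^4=\infty$, then $E\|\bar\Delta_n\|_A^2=\infty$ for all large $n$.*

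**Proof** The vectors $v$ with $E\|xx^Tv\|^2<\infty$ form a proper subspace. By Lemma 9(ii) in the Appendix, $\Delta_{n-1}$ lies outside it with positive probability. Given the first $n-1$ samples, $n\bar\Delta_n$ is a constant plus $\gamma_n(\xi_n-x_nx_n^T\Delta_{n-1})$. ∎

## 3. Damped Updates

The usual defense against a large sample is to shorten its step. Call $\psi:[0,\infty)\to[0,1]$ a *damping function* if it is nonincreasing and $1-u\le\psi(u)\le1/u$. We consider
$$\eta_t=\gamma_t\,\psi(\gamma_tZ_t).\tag{4}$$
The choice $\psi(u)=1/(1+u)$ is implicit SGD, a regularized form of the normalized update of Nagumo and Noda (1967). The choice $\min(1,1/u)$ caps the learning rate at $1/Z_t$. The choice $1\{u\le1\}$ skips large samples.

**Theorem 4** *Let $1/2<c<1$ and use (4) with any damping function. Fix a distribution of $x$ with $A$ finite and positive definite.*

*(i) ASGD is efficient on every regular problem with this feature distribution if and only if $P(\|x\|>u)=O(u^{-2/c})$. In that case it is efficient in mean square.*

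*(ii) On regular problems with $E(\varepsilon|x)=0$, it is efficient in mean square with no tail condition.*

Damping is therefore a complete remedy when the linear model is correct. Otherwise it reweights the data and moves the target. Since $2/c>4/(1+c)$, it then needs lighter tails than the plain update. For $c=2/3$ and a tail exponent strictly between $12/5$ and $3$, plain ASGD is efficient on every regular problem, and averaged implicit SGD is not.

## 4. Learning Rates without Memory

Both critical exponents tend to 2 as $c\to1$. One might hope that a better schedule, combined with better damping, covers all regular problems. We show that this fails already for $d=1$.

A *memoryless method* specifies, for each sample size $n$, measurable functions $f_{n,t}:\mathbb R\to\mathbb R$ and weights $w_{n,0},\dots,w_{n,n}\ge0$ with sum 1. It runs the recursion in (2) with $\eta_t=f_{n,t}(x_t)$ and returns $\hat\theta_n=\sum_tw_{n,t}\theta_t$. This class contains nonmonotone and horizon-dependent schedules, every rule of the form (4), and tail averaging.

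**Theorem 5** *Let $d=1$. Suppose that a memoryless method is efficient on every problem with bounded $x$, independent standard normal noise and $A\ge1/4$. Then there is a regular problem with $1/2\le A\le3/2$ on which*
$$\limsup_{n\to\infty}P\big(\sqrt n\,|\hat\theta_n-\theta^*|>L\big)\ge\frac1{10}\quad\text{for every }L.\tag{5}$$

Thus a memoryless method that is optimal on bounded data loses even the $O_P(1/n)$ rate on some regular problem. The reason is that efficiency forces learning rates much larger than $1/n$. With such rates, a rare sample that carries a fixed share of $\sum_tx_t^2$ either inflates the variance or is effectively ignored, and ignoring it creates bias.

## 5. A Learning Rate with Memory

Let $M_t=\max_{j\le t}Z_j$, with $M_0=0$. We let the reciprocal of the learning rate follow $M_t$, but increase it by at most $b$ per step:
$$h_0=g_0,\qquad h_t=\min\big(h_{t-1}+b,\ \max(g_t,M_{t-1})\big),\qquad \eta_t=\frac{1\{Z_t\le h_t\}}{h_t}.\tag{6}$$
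If $Z\le1/\gamma_0$ always holds and $b\ge a$, this is exactly schedule (3). Truncation at a running maximum has been used in online learning by Cutkosky (2019). Here the speed limit $b$ is essential.

**Theorem 6** *Let $1/2<c<1$ and $a\le b\le\infty$, and use (6).*

*(i) ASGD is efficient in mean square on every regular problem with $\lambda_0>b/2$. In particular,*
$$nE\|\bar\theta_n-\theta^*\|_A^2\to\mathrm{tr}(A^{-1}S).$$

*(ii) For every $0<\lambda<b/2$, there is a regular problem with $d=1$, $A\ge\lambda$ and independent standard normal noise on which $\bar\theta_n$ satisfies (5).*

Taking $a=b=\lambda_0$, or any positive lower bound on $\lambda_0$, requires only what Xu's recipe already requires. Part (i) then gives the optimal expected loss with no extra moment assumption and no knowledge of $M$. Part (ii) with $b=\infty$ shows that adopting the running maximum at once fails. A sudden drop in the learning rate freezes the current error, which then enters the average many times. The threshold $b=2\lambda_0$ is the classical one for the learning rate $1/(bt)$ (Chung, 1954).

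## 6. Implementation

Rule (6) needs two extra scalars and the norm of each sample.

**Algorithm 1** ASGD with slow reaction

1. Set $h=1/\gamma_0$, $M=0$ and $\theta=\bar\theta=\theta_0$.
2. For $t=1,2,\dots$:
   - $h\leftarrow\min\big(h+b,\ \max(M,\ (1+a\gamma_0t)^c/\gamma_0)\big)$
   - if $\|x_t\|^2\le h$, then $\theta\leftarrow\theta-(\theta^Tx_t-y_t)x_t/h$
   - $M\leftarrow\max(M,\|x_t\|^2)$
   - $\bar\theta\leftarrow\bar\theta+(\theta-\bar\theta)/t$

The sparse averaging procedure of Xu (2011) accepts any sequence of learning rates. The cost per sample can therefore be kept proportional to the number of nonzero features.

## 7. Conclusion

One pass of ASGD with a polynomial schedule matches least squares under much weaker conditions than a fourth moment, but not on every regular problem. The boundary is the tail exponent $4/(1+c)$. No choice of schedule, damping or averaging weights closes the remaining gap, while two scalars of memory do. Our results are asymptotic and concern the squared loss. We have not treated the classification losses that Xu (2011) also considers.

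## Appendix A. Proofs

Constants $C$ may depend on the problem and on the learning rate parameters, but not on $t$ or $n$. Let $\mathcal F_t$ be generated by the first $t$ samples, and put $D_t=x_tx_t^T-A$. Let $s(u)^2=E(\|\xi\|^2;Z>u)$, which tends to 0 as $u\to\infty$. Since $E\xi=0$, the Cauchy-Schwarz and Markov inequalities give
$$\|E(\xi;Z\le u)\|\le s(u)P(Z>u)^{1/2}\le Cu^{-1/2}.\tag{7}$$
Until the end of the proof of Theorem 1 we take $\eta_t=\gamma_t$, so that
$$\Delta_t=(I-\gamma_tx_tx_t^T)\Delta_{t-1}+\gamma_t\xi_t.$$

**Lemma 7** *Let $1\le\alpha<2$. For each $n$, let $(v_t)$ be a finite sequence of vectors with $v_t$ measurable for $\mathcal F_{t-1}$. Suppose that $\sum_t\|v_t\|^\alpha=O_P(1)$ and $\max_t\|v_t\|=o_P(1)$.*

*(i) If $\alpha>1$ and $P(Z>u)=O(u^{-\alpha})$, then $\sum_tD_tv_t=O_P(1)$.*

*(ii) If $\alpha=1$ or $P(Z>u)=o(u^{-\alpha})$, then $\sum_tD_tv_t=o_P(1)$.*

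**Proof** Let $\phi(r)=E\min(r^2\|D_1\|^2,r\|D_1\|)$, and note that $\|D_1\|\le Z_1+\|A\|$. As $r\to0$, we have $\phi(r)=O(r^\alpha)$ in case (i) and $\phi(r)=o(r^\alpha)$ in case (ii). This follows by integrating the tail if $\alpha>1$, and by dominated convergence if $\alpha=1$.

The function $H(v)=\sqrt{1+\|v\|^2}-1$ has gradient and Hessian of norm at most 1. Hence
$$H(v+w)\le H(v)+\nabla H(v)^Tw+2\min(\|w\|^2,\|w\|).$$
Replace $v_t$ by 0 whenever $\|v_t\|>\delta$ or $\sum_{j\le t}\|v_j\|^\alpha>L$. The resulting sum $\tilde N$ is a martingale sum, so
$$EH(\tilde N)\le2L\sup_{0<r\le\delta}\phi(r)/r^\alpha .$$
For any $\delta$, the upper limit of the probability that a replacement occurs is small when $L$ is large. Choosing first $L$ and then $\delta$ proves both claims. ∎

**Lemma 8** *Suppose that $\alpha=1$, or that $1<\alpha<2$ and $P(Z>u)=O(u^{-\alpha})$. There are events $B$ of probability arbitrarily close to 1 such that $E(\|\Delta_t\|^\alpha;B)\le C_B\gamma_t^{\alpha/2}$ for all $t$. Moreover, $\max_{t\le n}\|\Delta_t\|^\alpha=o_P(n^{1-c\alpha/2})$.*

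**Proof** Put $F_t(v)=r^\alpha$, where $r^2=\gamma_t+\|v\|^2$, and let $m(u)=\min(u^2,u^\alpha)$. We have
$$F_t(v+w)\le r^\alpha+\alpha r^{\alpha-2}v^Tw+6r^\alpha m(\|w\|/r).\tag{8}$$
For $\|w\|\le r$ this follows from the concavity of $u^{\alpha/2}$. For $\|w\|>r$, the left side is at most $4\|w\|^\alpha$ and the linear term is at least $-2\|w\|^\alpha$.

Take $v=\Delta_{t-1}$ and $w=\gamma_t(\xi_t-x_tx_t^Tv)$. Multiply (8) by $1\{Z_t\le t\}$ and take the expectation given $\mathcal F_{t-1}$. By (7), $1/t\le C\gamma_t$ and $E(xx^T;Z\le t)\to A$, the linear term contributes at most
$$\alpha\gamma_tr^{\alpha-2}(-\lambda_0r^2/2+C\gamma_t)$$
for large $t$. Since $m(u+u')\le4m(u)+4m(u')$, the last term contributes at most
$$C\gamma_t^2r^{\alpha-2}+Cr^\alpha E(m(\gamma_tZ);Z\le t).$$
The expectation here is $o(\gamma_t)$. For $\alpha=1$ this is dominated convergence, and for $\alpha>1$ it is at most $C\gamma_t^\alpha\log t$. Using $r^2\ge\gamma_t$ and $F_t\le F_{t-1}$, we get for large $t$
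$$E\big(F_t(\Delta_t)1\{Z_t\le t\}\,\big|\,\mathcal F_{t-1}\big)\le(1-\lambda_0\gamma_t/4)F_{t-1}(\Delta_{t-1})+C\gamma_t^{1+\alpha/2}.\tag{9}$$

For $t\ge t_0$, let $B_t$ be the event that $\|\Delta_j\|\le L$ for $j\le t_0$ and $Z_j\le j$ for $t_0<j\le t$. Since $\sum_jP(Z>j)<\infty$, the event $B=\bigcap_tB_t$ has probability close to 1 when $t_0$ and then $L$ are large. Put $Y_t=F_t(\Delta_t)1_{B_t}$. Because $\gamma_{t-1}/\gamma_t=1+o(\gamma_t)$, induction in (9) gives $EY_t\le C_B\gamma_t^{\alpha/2}$.

Finally, $Y_t+C\sum_{t<j\le n}\gamma_j^{1+\alpha/2}$ is a nonnegative supermartingale for $t_0\le t\le n$. Its maximum is $O_P(1+\sum_{j\le n}\gamma_j^{1+\alpha/2})$, which is $o_P(n^{1-c\alpha/2})$. ∎

The next lemma describes the effect of one sample. It needs no tail condition.

**Lemma 9** *Let $X_j^t=(I-\gamma_tx_tx_t^T)\cdots(I-\gamma_jx_jx_j^T)$, with $X_j^t=I$ for $j>t$.*

*(i) $\gamma_jA\sum_{t=j}^nX_{j+1}^t\to I$ in probability, uniformly over $n/2<j\le3n/4$.*

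*(ii) If $S$ is positive definite, there is $\delta>0$ such that $P(|e^T\Delta_j|\ge\delta\sqrt{\gamma_j})\ge1/2$ for all large $j$ and all unit vectors $e$.*

**Proof** (i) For a unit vector $v$, the bound $\sqrt{1+u}\le1+u/2$ and the triangle inequality give
$$\|(I-\gamma xx^T)v\|\le1-\gamma(x^Tv)^2+2\min(\gamma^2Z^2,\gamma Z).$$
The expectation is at most $1-\lambda_0\gamma/2$ for small $\gamma$. Put $u_t=X_{j+1}^tv$. For large $n$, $\|u_t\|$ is a supermartingale, and $E\|u_t\|\le(1-\lambda_0\gamma_{n+1}/2)^{t-j}$ for $j\le t\le n+1$. Now
$$v-u_{n+1}=\sum_{t=j}^n\gamma_{t+1}Au_t+\sum_{t=j}^nD_{t+1}\gamma_{t+1}u_t .$$
We have $u_{n+1}\to0$ in probability because $n\gamma_n\to\infty$. Also $\sum_t\gamma_{t+1}\|u_t\|=O_P(1)$ and $\max_t\|u_t\|=O_P(1)$, so the last sum is $o_P(1)$ by Lemma 7 with $\alpha=1$. Since $0\le\gamma_j-\gamma_{t+1}\le\gamma_j(t+1-j)/j$, replacing $\gamma_{t+1}$ by $\gamma_j$ in the first sum changes it by $O_P(1/(n\gamma_n))$.

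(ii) Consider the $\lfloor\delta/\gamma_j\rfloor$ steps ending at $j$. Over these steps $\gamma_t/\gamma_j\to1$ uniformly. Write
$$\Delta_j=v+N-K,\qquad N=\sum\gamma_t\xi_t,\qquad K=\sum\gamma_tx_tx_t^T\Delta_{t-1},$$
where $v$ is the error before the first of them. Let $N^*$ be the largest norm of a partial sum of $N$, and let $\Gamma=\sum\gamma_tZ_t$. Then $\Gamma\to\delta\,\mathrm{tr}A$ in probability. If $\Gamma\le1/2$, all errors in the window have norm at most $2(\|v\|+N^*)$, so $\|K\|\le2\Gamma(\|v\|+N^*)$.

By Lemma 8 with $\alpha=1$ and Doob's inequality, there is therefore $L$, independent of small $\delta$, such that $\|K\|\le L\delta\sqrt{\gamma_j}$ with probability at least $0.8$ for large $j$. The vector $N/\sqrt{\delta\gamma_j}$ is independent of $v$ and converges in law to $\mathcal N(0,S)$. This convergence is uniform over half-spaces, so
$$P\big(|e^T(v+N)|\le(L+1)\delta\sqrt{\gamma_j}\big)\le C\sqrt\delta+o(1)$$
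uniformly in $e$. A small $\delta$ gives the claim. ∎

**Proof (Theorem 1)** Let $\alpha=p/2\in(1,2)$ and $r_n=n^{1/\alpha-c/2}\ge\sqrt n$. Put
$$R_n=nA\bar\Delta_n-\sum_{t=1}^n\xi_t .$$
By (1), we must show that $R_n=O_P(r_n)$ if and only if $P(Z>u)=O(u^{-\alpha})$, and likewise with $o$.

*Sufficiency.* Summing $g_t(\Delta_t-\Delta_{t-1})=\xi_t-(A+D_t)\Delta_{t-1}$ by parts gives
$$R_n=A(\Delta_n-\Delta_0)-g_n\Delta_n+g_1\Delta_0+\sum_{t=1}^{n-1}(g_{t+1}-g_t)\Delta_t-\sum_{t=1}^nD_t\Delta_{t-1}.$$
By Lemma 8, all terms except the last sum are $O_P(\sqrt{g_n})=o_P(\sqrt n)$. The same lemma shows that $v_t=\Delta_{t-1}/r_n$ satisfies the hypotheses of Lemma 7, since $r_n^\alpha=n^{1-c\alpha/2}$. Lemma 7 then bounds the last sum.

*Necessity.* Suppose that the bound on $R_n$ holds and the tail condition fails. Choose a sequence $u\to\infty$ along which $u^\alpha P(Z>u)$ tends to infinity in the $O$ case, or stays away from zero in the $o$ case. Put $n=\lceil1/P(Z>u)\rceil$. Then $u\sqrt{\gamma_n}/r_n$ tends to infinity or stays away from zero, respectively.

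Choose $\tau$ uniformly from the set $\mathcal I$ of integers in $(n/2,3n/4]$. Replace sample $\tau$ by an independent draw $(x',y')$ conditioned on $\|x'\|^2>u$. Relative to the law of the original data, the new data have density
$$\frac{\#\{t\in\mathcal I:Z_t>u\}}{|\mathcal I|\,P(Z>u)} .$$
Its second moment is at most $1+1/(|\mathcal I|P(Z>u))\le6$ for large $n$. An event of probability $\epsilon$ for the original data thus has probability at most $\sqrt{6\epsilon}$ for the new data. Hence the new value $R_n'$ satisfies the same $O_P$ or $o_P$ bound as $R_n$, and so does $R_n'-R_n$.

On the other hand, with $G=\gamma_\tau A\sum_{t=\tau}^nX_{\tau+1}^t$,
$$R_n'-R_n=(G-I)(\xi'-\xi_\tau)-G(x'x'^T-x_\tau x_\tau^T)\Delta_{\tau-1}.$$
Lemma 9(i) gives $G\to I$ in probability. Also $E\|\xi'\|^2\le ns(u)^2=o(n)$, while $\xi_\tau$ and $x_\tau x_\tau^T\Delta_{\tau-1}$ are $O_P(1)$. So $x'x'^T\Delta_{\tau-1}$ satisfies the same bound as $R_n$. But $x'$ is independent of $\Delta_{\tau-1}$, and Lemma 9(ii) gives
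$$P\big(\|x'x'^T\Delta_{\tau-1}\|\ge\delta u\sqrt{\gamma_n}\big)\ge1/2.$$
This is a contradiction. ∎

We turn to damped updates. For a damping function $\psi$, define
$$A(h)=E(\psi(Z/h)xx^T),\qquad \beta(h)=E(\psi(Z/h)\xi)=-E\big((1-\psi(Z/h))\xi\big).$$
As $h\to\infty$, $A(h)$ increases to $A$. We will use the bounds
$$1-\psi(Z/h)\le\min(1,Z/h),\qquad \psi(Z/h)Z\le\min(Z,h),\qquad E\min(Z,h)^2=o(h).\tag{10}$$

**Lemma 10** *Let $\lambda<\lambda_0$. For all large $h$ and all $v$,*
$$E\big\|v+h^{-1}\psi(Z/h)(\xi-xx^Tv)\big\|^2\le(1-2\lambda/h)\|v\|^2+C/h^2 .$$

**Proof** The left side is at most
$$\|v\|^2+\frac2h\big(\beta(h)^Tv-v^TA(h)v\big)+\frac2{h^2}\big(\mathrm{tr}S+\|v\|^2E\min(Z,h)^2\big).$$
By (10) and Cauchy-Schwarz, $\|\beta(h)\|^2\le C/h$. Hence $2\beta(h)^Tv\le\epsilon\|v\|^2+C/(\epsilon h)$. Take $\epsilon$ small and then $h$ large. ∎

The following expansion is used for both Theorem 4 and Theorem 6.

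**Lemma 11** *Let $\eta_t=\psi(Z_t/h_t)/h_t$, where $h_t$ is $\mathcal F_{t-1}$-measurable and*
$$h_0=g_0,\qquad h_t\ge g_t,\qquad 0\le h_t-h_{t-1}\le C,\qquad h_n/n\to0\ \text{ almost surely}.$$
*Let $t_0\ge1$ be such that $A(g_{t_0})$ is invertible. Suppose that all $h_t$ are measurable for a $\sigma$-field $\mathcal G$, and that*
$$h_tE(\|\Delta_t\|^2|\mathcal G)\le\Pi\quad\text{for }t\ge t_0,\qquad E\Pi<\infty .$$
*Then*
$$E\Big\|n\bar\Delta_n-A^{-1}\sum_{t=1}^n\xi_t-\sum_{t=t_0+1}^nA(h_t)^{-1}\beta(h_t)\Big\|^2=o(n).$$

**Proof** Since $\eta_tZ_t\le1$, we have $\|\Delta_t\|\le\|\Delta_{t-1}\|+\gamma_0\|\xi_t\|$. So any fixed number of initial terms is negligible, and by hypothesis so is $\Delta_n$. Write $\omega_t=\psi(Z_t/h_t)$, $A_t=A(h_t)$, $\beta_t=\beta(h_t)$ and $B_t=h_tA_t^{-1}$. For $t>t_0$ the update can be rearranged as
$$\Delta_{t-1}=A_t^{-1}\beta_t+A_t^{-1}(\omega_t\xi_t-\beta_t)-A_t^{-1}(\omega_tx_tx_t^T-A_t)\Delta_{t-1}-B_t(\Delta_t-\Delta_{t-1}).$$
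We sum over $t_0<t\le n$ and treat the last three terms in turn.

The difference between the second term and $A^{-1}\xi_t$ is a martingale difference. Its second moment tends to 0 because $h_t\ge g_t\to\infty$.

The third term is also a martingale difference. By (10), its second moment is $o(1)E(h_t\|\Delta_{t-1}\|^2)=o(1)$. Each of these two martingale sums therefore has second moment $o(n)$.

The sum of $B_t(\Delta_t-\Delta_{t-1})$ equals
$$B_n\Delta_n-B_{t_0+1}\Delta_{t_0}-\sum_{t_0<t<n}(B_{t+1}-B_t)\Delta_t .$$
Since $A_t$ is nondecreasing,
$$\|B_{t+1}-B_t\|\le C(h_{t+1}-h_t)+Ch_t\,\mathrm{tr}(A_{t+1}-A_t).$$
The ratios $h_{t+1}/h_t$ are bounded, so $\sum_{t<n}(h_{t+1}-h_t)/\sqrt{h_t}\le C\sqrt{h_n}$. The traces sum to at most $\mathrm{tr}A$. By Minkowski's inequality given $\mathcal G$, the conditional second moment of the whole sum is at most $C\Pi h_n$. Since $h_n/n$ is bounded and tends to 0, dominated convergence gives $E(\Pi h_n)=o(n)$. ∎

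**Proof (Theorem 4)** Take $h_t=g_t$. Lemma 10 and $g_t-g_{t-1}\to0$ give $E\|\Delta_t\|^2\le C/g_t$ by induction. So Lemma 11 applies with trivial $\mathcal G$. Efficiency and efficiency in mean square are then both equivalent to the deterministic condition
$$\sum_{t_0<t\le n}A(g_t)^{-1}\beta(g_t)=o(\sqrt n).\tag{11}$$
If $E(\varepsilon|x)=0$, then $\beta=0$, which proves (ii).

Suppose that $P(Z>u)=O(u^{-1/c})$. Since $1/c<2$, we have $E\min(1,Z/g_t)^2=O(1/t)$. Splitting at $Z=L$ gives
$$\|\beta(g_t)\|\le LE\|\xi\|/g_t+Cs(L)t^{-1/2}$$
for every $L$. Since $c>1/2$, it follows that $\|\beta(g_t)\|=o(t^{-1/2})$, and (11) holds.

For the converse, let $\mathcal H$ be the Hilbert space of functions $f$ with $\|f\|_{\mathcal H}^2=E(f(x)^2(1+Z))<\infty$ and $E(f(x)x)=0$. For each $f\in\mathcal H$, the problem $y=f(x)$ is regular with $\theta^*=0$. Define bounded linear maps
$$\Lambda_nf=\frac1{\sqrt n}\sum_{n<t\le2n}AA(g_t)^{-1}E\big((1-\psi(Z/g_t))f(x)x\big).$$
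If (11) holds for all these problems, then $\Lambda_nf\to0$ for every $f$. The uniform boundedness principle gives $\sup_{n\ge t_0}\|\Lambda_n\|<\infty$.

Let $p_n=P(Z>2g_{2n})$. Some coordinate $i$ satisfies $E(|x^{(i)}|/\|x\|;Z>2g_{2n})\ge p_n/d$. Fix $L$ such that $E(xx^T;Z\le L)$ is invertible, and put
$$f(x)=\frac{\mathrm{sign}(x^{(i)})}{\|x\|}1\{Z>2g_{2n}\}-v^Tx\,1\{Z\le L\},$$
with $v$ chosen so that $E(f(x)x)=0$. Then $\|v\|\le Cp_n$ and $\|f\|_{\mathcal H}\le C\sqrt{p_n}$.

For $t\le2n$ we have $1-\psi(Z/g_t)\ge1/2$ on $\{Z>2g_{2n}\}$. So each expectation in $\Lambda_nf$ has norm at most $Cp_n$ and has $i$th coordinate at least $p_n/(2d)-Cp_n/g_n$. Since $AA(g_t)^{-1}\to I$, we get $\|\Lambda_nf\|\ge\sqrt n\,p_n/(4d)$ for large $n$. Hence $np_n$ is bounded, which gives $P(Z>u)=O(u^{-1/c})$. ∎

For the remaining lower bounds, let $d=1$. Suppose that the learning rates depend on the features only, and that the output has fixed weights $w_t$. Define
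$$U_t=\sum_{i=t}^nw_i\prod_{j=t+1}^i(1-\eta_jx_j^2),\qquad q_t=\eta_tx_tU_t .$$
Unrolling (2), and using $U_{t-1}=w_{t-1}+U_t-q_tx_t$, we obtain
$$\hat\theta_n=U_0\theta_0+\sum_{t=1}^nq_ty_t,\qquad U_t=\sum_{i\ge t}w_i-\sum_{i>t}q_ix_i .\tag{12}$$

Describe a problem by $\theta^*$ and the law $Q$ of $(x,\varepsilon)$, and use the distance
$$|\theta^*-\theta^{*\prime}|+\int(1+x^2)(1+\varepsilon^2)\,d|Q-Q'| .$$
For any $\lambda>0$, the regular problems with $A\ge\lambda$ form a complete metric space. Call a problem *simple* if $x$ takes finitely many positive values and $\varepsilon=m(x)+\zeta$, with $\zeta$ an independent standard normal variable. For a simple problem, $\hat\theta_n$ given the features is Gaussian with variance $\sum_tq_t^2$.

**Lemma 12** *Let $\mathcal S$ be a nonempty set of regular problems with $A\ge\lambda>0$. Suppose that, for every integer $L\ge1$, every member of $\mathcal S$ is a limit of members of $\mathcal S$ that satisfy*
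$$P(\sqrt n\,|\hat\theta_n-\theta^*|>L)>1/10\quad\text{for some }n\ge L.\tag{13}$$
*Then some problem in the closure of $\mathcal S$ satisfies (5).*

**Proof** For fixed $n$ and fixed values of $(x_t,\varepsilon_t)$, the error $\hat\theta_n-\theta^*$ is continuous in $\theta^*$. The probability in (13) is therefore lower semicontinuous in $\theta^*$. It is also Lipschitz in $Q$, uniformly in $\theta^*$. So (13) defines an open dense subset of the closure of $\mathcal S$. By Baire's theorem, these subsets have a common point. ∎

**Proof (Theorem 5)** Let $\mathcal S$ consist of the simple problems with $1/2<A<3/2$. Fix one of them, with feature distribution $\pi$, and fix $L$. We verify the hypothesis of Lemma 12. For a fixed integer $J$, divide $\{1,\dots,n\}$ into $J$ consecutive windows of length $n/J+O(1)$.

*Step 1: the learning rates are large.* We claim that, under $\pi$, every window $\mathcal I$ satisfies
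$$\sum_{t\in\mathcal I}|\eta_t|x_t^2\to\infty\quad\text{in probability}.\tag{14}$$
Run the method twice with independent standard normal labels. The first run has features $x_t\sim\pi$. The second has features $x_t'=\chi_tx_t$, where the $\chi_t$ are independent and uniform on $\{0,1\}$. The method is efficient on both problems. The two runs use the same $\eta_t$ whenever $\chi_t=1$.

Let $V=\sum_tx_t^2$ and $V'=\sum_t\chi_tx_t^2$. Given the features, $\hat\theta_n-\theta_n^*$ in the first run is Gaussian with variance $\sum_t(q_t-x_t/V)^2$. Efficiency forces this variance to be $o_P(1/n)$, and similarly in the second run. By Cauchy-Schwarz,
$$\sum_tx_t^2\Big|\eta_tU_t-\frac1V\Big|=o_P(1),\qquad \sum_t\chi_tx_t^2\Big|\eta_tU_t'-\frac1{V'}\Big|=o_P(1).\tag{15}$$
By (12), (15) and the law of large numbers, both $U_t$ and $U_t'$ equal $\sum_{i\ge t}w_i-(n-t)/n+o_P(1)$, uniformly in $t$. Thus $\max_t|U_t-U_t'|=o_P(1)$. But (15) also gives
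$$\max_t|U_t-U_t'|\sum_{t\in\mathcal I}|\eta_t|x_t^2\ \ge\ \Big(\frac1{V'}-\frac1V\Big)\sum_{t\in\mathcal I}\chi_tx_t^2-o_P(1)=\frac1{2J}+o_P(1).$$
This proves (14).

*Step 2: two nearby problems.* Fix a small $\rho>0$. Choose an integer $k\ge100$ with $\sqrt{k\rho}\ge5L$, and put $z=\sqrt{\rho n/k}$. Replace each feature independently, with probability $k/n$, by $z$. Call the replaced samples *large*. The new second moment $A_n$ tends to $A+\rho$, which is below $3/2$ for small $\rho$.

In the first problem, let $y=\theta^*x+m(x)+\zeta$ with $m(z)=0$. Its optimal parameter is still $\theta^*$. In the second problem, add 1 to the label of every large sample. This increases the optimal parameter by
$$\delta_n=\frac{kz}{nA_n}=\frac{\sqrt{k\rho}}{A_n\sqrt n}\ge\frac{3L}{\sqrt n}.$$
The mean residual becomes $1-\rho/A_n\in(0,1)$ at $z$, and changes by $O(n^{-1/2})$ on the support of $\pi$. For large $n$, both problems belong to $\mathcal S$ and lie within distance $3\rho+o(1)$ of the original one. It remains to show that one of them satisfies (13).

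*Step 3: one of them fails.* Suppose that, for a large $n$, the probability in (13) is at most $1/10$ for both. A Gaussian variable whose standard deviation exceeds $L/\sqrt n$ is more than $L/\sqrt n$ away from any given point with probability at least $0.3$. Hence $P(\sum_tq_t^2>L^2/n)\le1/3$.

Couple the two problems through the same features and the same $\zeta_t$. By (12), their outputs differ by $\sum_{t\text{ large}}q_t$. When both are within $L/\sqrt n$ of their targets, this sum is at least $L/\sqrt n$. There are at most $2k$ large samples, except with probability $1/k$. So with probability at least $1-1/5-1/3-1/k>0.4$,
$$\sum_tq_t^2\le\frac{L^2}n\quad\text{and}\quad q_\tau z\ge\kappa:=\frac{L\sqrt{\rho/k}}{2k}\ \text{ for some large sample }\tau.\tag{16}$$

Now choose $J$ large, independently of $n$. At most $12/\kappa$ windows have, together with their two neighbors, averaging weight above $\kappa/4$. Hence, except with probability $O(k^2/J+k/(\kappa J))$, every large sample has the following property. Its window has two neighbors, these three windows contain no other large sample, and their total weight is at most $\kappa/4$. By (14), with probability tending to 1, every window without a large sample has $\sum|\eta_t|x_t^2\ge1$. These events and (16) occur together with positive probability.

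On their intersection, consider the three windows around $\tau$. Let $x_{\max}$ be the largest point in the support of $\pi$. For large $J$, Cauchy-Schwarz gives
$$\sum_{t\ne\tau}|\eta_t|x_t^2|U_t|=\sum_{t\ne\tau}|q_tx_t|\le\frac{2Lx_{\max}}{\sqrt J}\le\frac\kappa8,$$
where the sums run over these windows. So the two neighboring windows contain times $i<\tau<j$ with $|U_i|,|U_j|\le\kappa/8$. By (12),
$$q_\tau z\le|U_i|+|U_j|+\sum_{i\le t<j}w_t+\sum_{i<t\le j,\ t\ne\tau}|q_tx_t|\le\frac{5\kappa}8 .$$
This contradicts (16). Lemma 12 completes the proof. ∎

**Proof (Theorem 6)** Put $T_t=\max(g_t,M_{t-1})$. Since $g_t-g_{t-1}\le a\le b$, induction gives $g_t\le h_t\le T_t$ and $0\le h_t-h_{t-1}\le b$. Since $EZ<\infty$, we have $M_n/n\to0$ almost surely, and hence $h_n/n\to0$.

(i) We apply Lemma 11 with $\psi(u)=1\{u\le1\}$. Call $t$ an *outlier* if $Z_t>T_t$. Let $O_t=Z_t1\{Z_t>T_t\}$ and $\mathcal G=\sigma(O_1,O_2,\dots)$. Because $T_{t+1}=\max(g_{t+1},T_t,O_t)$, both $T_t$ and $h_t$ are functions of $O_1,\dots,O_{t-1}$.

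Fixing the sequence $(O_t)$ thus puts a separate constraint on each sample, either $Z_t\le T_t$ or $Z_t=O_t$. Given $\mathcal G$, the samples are therefore independent, and a non-outlier has the original law conditioned on $Z\le T_t$.

Choose $\lambda\in(b/2,\lambda_0)$ and put $\nu=2\lambda-b$. Take $t_0$ so large that Lemma 10 holds for $h\ge g_{t_0}$, that $A(g_{t_0})$ is invertible, that $P(Z\le g_{t_0})\ge1/2$, and that $g_{t_0}\ge2\lambda$. Let $v_t=h_tE(\|\Delta_t\|^2|\mathcal G)$.

Suppose that $t>t_0$ is not an outlier. The increment of $\|\Delta\|^2$ vanishes when $Z_t>T_t$. Conditioning on $Z_t\le T_t$ therefore multiplies its mean by a number in $[1,2]$. Lemma 10 gives
$$v_t\le\frac{h_t-2\lambda}{h_{t-1}}v_{t-1}+\frac{2C}{h_t}\le\Big(1-\frac\nu{h_{t-1}}\Big)v_{t-1}+\frac{2C}{h_{t-1}}\le\max\Big(v_{t-1},\frac{2C}\nu\Big).$$
If $t$ is an outlier, the sample is skipped, so $v_t\le(1+b/g_{t-1})v_{t-1}$. Hence, for all $t\ge t_0$,
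$$v_t\le\Pi:=\Big(v_{t_0}+\frac{2C}\nu\Big)\prod_{j>t_0}\Big(1+\frac{b\,1\{O_j>0\}}{g_{j-1}}\Big).$$
The product is $\mathcal G$-measurable, so in $E\Pi$ we may replace $v_{t_0}$ by $h_{t_0}\|\Delta_{t_0}\|^2$. Next we bound $1\{O_j>0\}$ by $1\{Z_j>g_j\}$ and use independence. This gives
$$E\Pi\le C\exp\Big(b\,EZ\sum_jg_{j-1}^{-2}\Big)<\infty,$$
because $c>1/2$. So Lemma 11 applies.

It remains to show that $\sum_{t\le n}\|\beta(h_t)\|$ is $o(\sqrt n)$ in $L^2$. At times with $h_t<T_t$ we have $h_t=h_{t-1}+b$. By (7), these times contribute at most $C\sqrt{h_n}$, and $Eh_n=o(n)$. At all other times $h_t\ge M_{t-1}$, so (7) gives
$$E\big(\|\beta(h_t)\|^2;h_t=T_t\big)\le s(g_t)^2P(Z_t>M_{t-1})\le s(g_t)^2/t .$$
The last step uses exchangeability. By Minkowski's inequality, these times contribute at most $\sum_{t\le n}s(g_t)/\sqrt t=o(\sqrt n)$ in $L^2$. This proves (i).

(ii) We apply Lemma 12 to the simple problems with $m=0$ and $\lambda<A<b/2$. Their limits also have independent standard normal noise. Fix one such problem and a small $\rho>0$. Replace each feature, with probability $1/n$, by $\sqrt{\rho n}$. For large $n$ the new problem is in the same set, at distance at most $2\rho+o(1)$.

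With probability tending to $1/(2e)>1/10$, exactly one of the $n$ features is replaced, and this happens at a time $\tau\in(n/4,3n/4]$. Condition on this event and on $\tau$. For large $n$, sample $\tau$ is skipped and no other sample after time $n/8$ is. We have $h_t=g_t$ for $n/8\le t\le\tau$, and
$$h_t=\min(g_\tau+b(t-\tau),\ \rho n)\qquad\text{for }\tau<t\le n.$$
Hence, with $1/\infty=0$,
$$\sum_{\tau<t\le n}\frac1{h_t}\le\frac1b\log\frac n{g_n}+C,\qquad \sum_{\tau<t\le n}\frac1{h_t^2}\le\frac n{g_\tau^2}\to0.$$
The other features are bounded and independent, so
$$\log\prod_{\tau<t\le n}\Big(1-\frac{x_t^2}{h_t}\Big)=-A\sum_{\tau<t\le n}\frac1{h_t}+o_P(1).$$
All factors $1-\eta_tx_t^2$ lie in $[0,1]$, and the times from $\tau$ onward carry weight at least $1/4$. Thus $U_\tau\ge C^{-1}(g_n/n)^{A/b}$ with probability tending to 1.

For each of the $\lfloor g_n\rfloor$ times $t$ just before $\tau$, we have $U_t\ge U_\tau/C$, and hence $q_t\ge U_\tau/(Cg_n)$. Therefore
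$$n\sum_tq_t^2\ge C^{-1}(n/g_n)^{1-2A/b}\to\infty .$$
The left side is the variance of the Gaussian variable $\sqrt n\,\bar\theta_n$ given the features. So (13) holds for large $n$, and Lemma 12 gives (5). ∎
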